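\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sm}{softmax}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}

\title{A Sublinear-Time Algorithm with Nearly Optimal Query Complexity
for Entropic Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

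\begin{document}
\maketitle

\begin{abstract}
The fixed-support entropic Wasserstein barycenter of $m$ distributions on $n$ points is defined by
$mn^2$ transport costs. For fixed regularization and bounded costs, Xie, Luo and Huo reach objective
accuracy $\epsilon$ in $\tO(mn^2/\sqrt\epsilon)$ arithmetic operations. We compute the barycenter in
$\tO(n/\epsilon)$ operations, independently of $m$, and show that the complexity in this regime is
$\widetilde\Theta(\min\{n/\epsilon,mn^2\})$. This is smaller than their bound by a factor of at least
$\sqrt{mn}$, up to logarithms, at every accuracy. For a general regularization parameter $\eta$ and
costs in $[0,\eta\kappa]$, we prove that
$\widetilde\Theta(\min\{mn^2,\ n\min\{n,e^\kappa\}\kappa^2\eta/\epsilon\})$ cost queries are necessary
and sufficient once $\epsilon/\eta$ is below an absolute constant. The algorithm combines dual
averaging with multilevel estimates of the transport potentials. It requires no lower bound on the
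masses.
\end{abstract}

\section{Introduction}
Collections of images, shapes or scenarios are often stored as histograms and summarized by one
representative histogram. The Wasserstein barycenter chooses the representative that minimizes the
weighted cost of transporting all inputs to it \citep{ac}. In computations, its support is usually
fixed in advance and each transport problem is regularized by entropy with a parameter $\eta$
\citep{cd,ibp}. This regularized objective is our target.

With $m$ inputs on $n$ points, fixed $\eta$ and bounded costs, accelerated gradient reaches accuracy
$\epsilon$ in $\tO(mn^{2.5}/\sqrt\epsilon)$ operations \citep{kro}. The variance-reduced method
PDASGD-BC of \citet{xlh} needs $\tO(mn^2/\sqrt\epsilon)$ operations, under polynomial lower bounds on
the masses. Both methods pass repeatedly over all $mn^2$ cost entries, although the barycenter has only
$n$ coordinates. We determine how many of these entries are needed.

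We develop \textbf{MLDA-BC}, a multilevel dual averaging method that computes the barycenter in
$\tO(n/\epsilon)$ operations in the same regime. More generally, let the costs lie in $[0,\eta\kappa]$
with $\kappa\ge1$, and put
\begin{equation}\label{Q}
Q=n\min\{n,e^\kappa\}\,\frac{\kappa^2\eta}{\epsilon}.
\end{equation}
The method reads $\tO(Q)$ cost entries and uses $\tO(\kappa Q)$ operations
(Theorem~\ref{main}). Conversely, every randomized algorithm must read
$\widetilde\Omega(\min\{Q,mn^2\})$ entries (Theorem~\ref{lower}). Thus every factor in \eqref{Q} is
necessary up to logarithms, including $e^\kappa$. For fixed $\kappa$, the arithmetic complexity is
$\widetilde\Theta(\min\{n\eta/\epsilon,mn^2\})$. If the $m$ transport plans are also requested, they
can be written out, exactly feasible, in $\tO(mn^2)$ operations in total (Corollary~\ref{fixed}).

The upper bound has three parts. The objective is strongly convex relative to the entropy, so
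$\tO(\kappa^2\eta/\epsilon)$ stochastic gradients suffice. The gradient of one transport term can be
approximated within $\delta$ from about $ne^\kappa/\delta^2$ sampled costs. This approximation is
biased, but choosing $\delta$ at random reduces the bias at a logarithmic expected overhead. For the
lower bound, we hide cheap entries in the cost matrices and show that each undiscovered entry leaves a
definite amount of uncertainty in the barycenter.

\subsection{Related Work}
The closest work concerns barycenter complexity, sampling of the inputs, and sampling of the cost matrix.

For the unregularized objective, first-order bounds were obtained by \citet{kro}, \citet{lin} and
\citet{dt}, the last being $\tO(mn^2/\epsilon)$. For the entropic objective, the proof of \citet{xlh}
gives $\tO(mn^2\kappa\sqrt{\eta/\epsilon})$ when all parameters are displayed. Linear convergence with
constants exponential in $\kappa$ is familiar for Sinkhorn-type iterations; see \citet{car}.
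Proposition~\ref{high} is a result of that kind, included to cover very small $\epsilon$. All of these
methods read the whole input.

\citet{dvi} avoids a dependence on $m$ by drawing one input per step and solving a full $n\times n$
transport problem for it. Our outer loop follows this idea. \citet{tgd} sample within a saddle-point
formulation of the unregularized problem, and \citet{cv} use Monte Carlo updates for doubly regularized
barycenters. \citet{spar} sparsify the kernel in Sinkhorn's algorithm and in its barycenter variant,
and bound the error in the transport value under spectral conditions. Concentration of the scaling
factors of random matrices is studied by \citet{landa} and \citet{dlp}. We need an estimate of the
latter kind for arbitrary marginals and with explicit dependence on $\kappa$, and prove it as a tool.
Our contribution is the pair of matching bounds for barycenters.

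Several techniques are borrowed. Regularized dual averaging is due to \citet{xiao}. Randomized
multilevel estimation comes from \citet{giles} and \citet{bg}, and \citet{asi} use it inside gradient
methods. Our stability proof uses the level-set truncation of \citet{sta}. Refining sampling
probabilities along a chain of easier matrices follows \citet{lmp}. The sparse scaling problems are
solved by the algorithm of \citet{cmtv}.

\subsection{Organization}
Section~\ref{prelim} fixes the model and states the cited results. Section~\ref{general} presents the
outer algorithm, and Section~\ref{multi} supplies it with multilevel gradients. Section~\ref{two}
constructs the estimates for one transport problem. Section~\ref{bary} states the upper and lower
bounds for barycenters, and Section~\ref{disc} discusses their scope. The appendices contain the proofs.

\section{Preliminaries and Notation}\label{prelim}
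\subsection{Entropic Transport and Matrix Scaling}
Let $n\ge2$. We are given a number $\kappa\ge1$ such that all costs lie in $[0,\eta\kappa]$. For a cost
matrix $C$, the kernel $K=\exp(-C/\eta)$ has entries in $[\gamma,1]$, where $\gamma=e^{-\kappa}$. Let
$\cU(\mu,\nu)$ be the set of nonnegative matrices with row sums $\mu$ and column sums $\nu$, both in the
simplex $\Delta_n$. Divided by $\eta$, the entropic optimal transport (OT) problem is
\[
W(\mu,\nu)=\min_{\pi\in\cU(\mu,\nu)}J(\pi),\qquad
J(\pi)=\frac{\langle C,\pi\rangle}{\eta}+\langle\pi,\ln\pi\rangle
=\sum_{i,j}\pi_{ij}\ln\frac{\pi_{ij}}{K_{ij}}.
\]
For positive $\mu,\nu$, there are unique positive probability vectors $x,y$ and a unique $Z>0$ with
\begin{equation}\label{scaling}
\pi=Z\diag(x)K\diag(y)\in\cU(\mu,\nu)
\end{equation}
\citep{sink}, and this $\pi$ is the optimal plan. We call $z=(x,y)$ the \emph{normalized scaling} of $K$.

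\subsection{Accuracy and Cost Conventions}
We write $\tau=\epsilon/\eta$ and assume $0<\tau\le1$. An output is $\epsilon$-accurate if its expected
objective gap is at most $\epsilon$, that is, at most $\tau$ after division by $\eta$. A \emph{query}
reads one entry of one cost matrix. Real arithmetic, comparisons, $\exp$, $\ln$, rounding and uniform
random numbers have unit cost. So does drawing an input according to its weight, which for unequal
weights takes a one-time $\cO(m)$ preprocessing. Operation and query counts are expectations. A tilde
hides only powers of $\ln(n\kappa/\tau)$.

\subsection{Notation and Cited Results}
Functions act entrywise on vectors. We write $R(p)=\sum_jp_j\ln p_j$, $\sm(g)=e^g/\sum_je^{g_j}$ and
$\osc g=\max g-\min g$. Relative entropy is denoted by $\KL$. For a matrix $A\ge0$, the \emph{residual}
of a pair of positive vectors $(u,v)$ is $\|P\mathbf1-\mu\|_1+\|P^\top\mathbf1-\nu\|_1$, where
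$P=\diag(u)A\diag(v)$.

\begin{theorem}[{\citealp[Theorem 4.6]{cmtv}}]\label{solver}
Let $A\ge0$ be an $n\times n$ matrix with $N_A$ nonzero entries and entry sum $s_A$. Suppose some
$(u,v)$ with $\|\ln u\|_\infty,\|\ln v\|_\infty\le B$ has residual zero, where $B\ge1$. Then a pair with
residual at most $\rho<1$ can be computed in $(N_A+n)B\,\mathrm{polylog}(nB(1+s_A)/\rho)$ operations.
\end{theorem}
The cited theorem measures squared Euclidean error, which we set to $\rho^2/(2n)$. The residual can be
checked. Hence $\cO(\ln(1/\beta))$ runs, each stopped at the stated time bound, succeed with probability
at least $1-\beta$, and one may also repeat until success.

\begin{lemma}[{\citealp[Lemma 7]{awr}}]\label{round}
If $\pi'\in\cU(\mu',\nu')$ and $\|\mu-\mu'\|_1+\|\nu-\nu'\|_1\le\rho$, then a plan
$\pi\in\cU(\mu,\nu)$ with $\|\pi-\pi'\|_1\le2\rho$ can be computed in $\cO(n^2)$ operations.
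\end{lemma}
Since $\int_0^1(1+\ln s)^2ds=1$, Cauchy--Schwarz gives $|s\ln s-s'\ln s'|\le\sqrt{|s-s'|}$ on $[0,1]$.
In the setting of the lemma, it follows that
\begin{equation}\label{cont}
|J(\pi)-J(\pi')|\le\omega(\rho),\qquad |W(\mu,\nu)-W(\mu',\nu')|\le\omega(\rho),\qquad
\omega(\rho):=2\kappa\rho+n\sqrt{2\rho}.
\end{equation}

\section{The MLDA Algorithm}\label{general}
\subsection{Entropy-Regularized Optimization Problem}
Consider a continuous convex function $F=G+R$ on
\[
\cV=\{\nu\in\Delta_n:\ \nu_j\ge\gamma/n\text{ for all }j\},
\]
with minimizer $\nu^\star$. We access $G$ through a random approximate subgradient.

\begin{assumption}\label{oracle}
For each $\nu\in\cV$, an oracle returns a random vector $g$ with $\E\|g\|_\infty^2\le M^2$ and
$G(p)\ge G(\nu)+\langle\E g,p-\nu\rangle-\tau/2$ for all $p\in\cV$.
\end{assumption}

\subsection{The Algorithm}
Algorithm~\ref{da} is dual averaging with the entropy kept in exact form. Its update is
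$\nu_{s+1,j}=\max\{\gamma/n,\lambda e^{-\bar g_{s,j}}\}$, and sorting finds the normalizing constant
$\lambda$ in $\cO(n\ln n)$ operations.

\begin{algorithm}[ht]
\caption{Outer loop of MLDA}\label{da}
\begin{algorithmic}[1]
\State $\nu_1\gets\mathbf1/n$.
\For{$s=1,\dots,T$}
\State Call the oracle at $\nu_s$ to obtain $g_s$, and set $\bar g_s\gets(g_1+\dots+g_s)/s$.
\State $\nu_{s+1}\gets\arg\min_{p\in\cV}\{\langle\bar g_s,p\rangle+R(p)\}$.
\EndFor
\State \textbf{Output:} $\hat\nu=(\nu_1+\dots+\nu_T)/T$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{theorem}\label{conv}
Under Assumption~\ref{oracle},
\[
\E F(\hat\nu)-F(\nu^\star)\le\frac{4\big(M^2+(\kappa+\ln n)^2\big)(1+\ln T)}{T}+\frac\tau2 .
\]
\end{theorem}

\section{When Multilevel Sampling Reduces the Cost}\label{multi}
Assumption~\ref{oracle} asks for small bias but tolerates large variance. This can be exploited when
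accurate gradients are expensive and rough ones are cheap.

\begin{assumption}\label{est}
For each $\nu\in\cV$, the function $G$ has a subgradient $\sum_aw_a\psi_a(\nu)$, where $w$ is a
probability vector. Given $a$, $\nu$ and $\delta\in[\tau/6,1]$, one can draw
$\hat\psi\in[-\kappa,\kappa]^n$ with $\E\|\hat\psi-\psi_a(\nu)\|_\infty^2\le\delta^2$ at cost
$\mathcal K/\delta^2$, where $\mathcal K\ge n$.
\end{assumption}

Let $L=\lceil2\log_2(4/\tau)\rceil$. Draw $a$ from $w$, and let $\hat\psi_\ell$ denote an estimate of
$\psi_a(\nu)$ with $\delta^2=2^{-\ell}$. The multilevel oracle returns
\begin{equation}\label{ml}
g=\begin{cases}
\hat\psi_0+2^\ell(\hat\psi_\ell-\hat\psi_{\ell-1})&\text{with probability }2^{-\ell},\quad\ell=1,\dots,L,\\
\hat\psi_0&\text{with probability }2^{-L}.
\end{cases}
\end{equation}
The case is selected first, and only the estimates appearing in it are computed.

\begin{corollary}\label{mlcor}
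Under Assumption~\ref{est}, Algorithm~\ref{da} with the oracle \eqref{ml} reaches expected gap $\tau$
in $\tO(\mathcal K\kappa^2/\tau)$ operations.
\end{corollary}

\section{Two-Marginal Entropic OT Estimates}\label{two}
We now verify these assumptions for one transport term. Fix $K$ and positive marginals $\mu,\nu$. With
the notation of \eqref{scaling}, define
\[
\psi(\nu)=\ln y-\ln\nu=-\ln(ZK^\top x),\qquad
\zeta=\gamma\min_{i,j}\{\mu_i,\nu_j\},\qquad \Lambda=\lceil\ln(1/\zeta)\rceil .
\]

\begin{proposition}\label{struct}
All ratios $x_i/\mu_i$ and $y_j/\nu_j$ lie in $[\gamma,1/\gamma]$. Moreover,
$\|\psi(\nu)\|_\infty\le\kappa$ and $\osc\psi(\nu)\le\kappa$. With
$\ell(p)=\langle\psi(\nu),p\rangle+R(p)$, every $p\in\Delta_n$ satisfies
\begin{align}
W(\mu,p)&\ge W(\mu,\nu)+\ell(p)-\ell(\nu),\label{below}\\
W(\mu,(1-\gamma)\nu+\gamma p)&\le W(\mu,\nu)+\gamma\big(\ell(p)-\ell(\nu)\big).\label{above}
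\end{align}
\end{proposition}
Inequality \eqref{below} is the usual data-processing bound; compare \citet{leger}. It says that
$\psi(\nu)$ is a subgradient of $W(\mu,\cdot)-R$ at $\nu$.

To estimate $\psi(\nu)$, we scale a sparse random copy of $K$. The sampling probabilities depend on a
rough approximation of the normalized scaling. Algorithm~\ref{pot} obtains one by starting from the
all-ones kernel and gradually lowering a floor imposed on the entries. The constant $c_0$ is absolute.

\begin{algorithm}[ht]
\caption{Estimate of $\psi(\nu)$ to accuracy $\delta$}\label{pot}
\begin{algorithmic}[1]
\State $\delta_0\gets1/(4\Lambda)$; $\alpha\gets\delta_0/128$; $I\gets\lceil\kappa/\alpha\rceil$;
$\beta\gets\delta^2/(16\kappa^2(I+1))$; $\hat z\gets(\mu,\nu)$.
\For{$s=1,\dots,I$}
\State $\hat z\gets\textsc{Refine}(\max\{K,\gamma_s\},\hat z,\delta_0)$, where
$\gamma_s=\max\{\gamma,(1-\alpha)^s\}$.
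\EndFor
\State $(\hat x,\hat y)\gets\textsc{Refine}(K,\hat z,\delta/(4\Lambda))$.
\State \textbf{Output:} $\ln\hat y-\ln\nu$, clipped to $[-\kappa,\kappa]^n$.
\Function{Refine}{$K',(\hat x,\hat y),\delta'$}
\State $t\gets c_0\ln(n/(\zeta\delta'\beta))/(\gamma\delta'^2)$;
$p_{ij}\gets\min\{1,3t\max\{\hat x_i,\hat y_j\}\}$.
\State Independently set $\hat K_{ij}=K'_{ij}/p_{ij}$ with probability $p_{ij}$, and $\hat K_{ij}=0$ otherwise.
\State Apply Theorem~\ref{solver} to $\hat K$ with $B=2\Lambda$, $\rho=\gamma\delta'\zeta/64$ and failure
probability $\beta$.
\State \Return $(u/\|u\|_1,v/\|v\|_1)$, or $(\mu,\nu)$ if the solver fails within its time bound.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{sparse}
For $0<\delta\le1$, the output $\hat\psi$ of Algorithm~\ref{pot} satisfies
$\E\|\hat\psi-\psi(\nu)\|_\infty^2\le\delta^2$. It costs
$ne^\kappa\delta^{-2}\,\mathrm{poly}(\Lambda,\ln(2/\delta))$ operations.
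\end{proposition}

When $e^\kappa>n$, we read the whole kernel instead.

\begin{proposition}\label{dense}
For $0<\rho<1$, one can compute a positive $\nu'\in\Delta_n$ with $\|\nu'-\nu\|_1\le\rho$, together with
the exact normalized scaling for $(\mu,\nu')$, using $n^2$ queries and
$n^2\Lambda\,\mathrm{polylog}(n\Lambda/\rho)$ operations. For $G=W(\mu,\cdot)-R$ and all $p\in\Delta_n$,
\[
G(p)\ge G(\nu)+\langle\psi(\nu'),p-\nu\rangle-2\kappa\rho .
\]
\end{proposition}

\section{The Entropic Wasserstein Barycenter}\label{bary}
\subsection{Formulation and fixed-point structure}
The data are $\mu_1,\dots,\mu_m\in\Delta_n$, weights $w_a>0$ with sum one, and matrices
$C_a\in[0,\eta\kappa]^{n\times n}$. The problem is
\begin{equation}\label{primal}
\min_{\nu\in\Delta_n,\ \pi_a\in\cU(\mu_a,\nu)}\ \sum_{a=1}^mw_a
\big(\langle C_a,\pi_a\rangle+\eta\langle\pi_a,\ln\pi_a\rangle\big).
\end{equation}
A subscript $a$ marks objects built from $C_a$ and $\mu_a$. Minimizing over the plans leaves
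$\eta F(\nu)$, where $F(\nu)=\sum_aw_aW_a(\mu_a,\nu)$. Thus $\hat\nu\in\Delta_n$ is an
$\epsilon$-accurate barycenter if $\E F(\hat\nu)-\min F\le\tau$. Put $\bar\psi=\sum_aw_a\psi_a$.

\begin{proposition}\label{fp}
If the $\mu_a$ are positive, the minimizer $\nu^\star$ of $F$ over $\Delta_n$ lies in $\cV$ and satisfies
\[
\nu^\star=\sm(-\bar\psi(\nu^\star)),\qquad F(p)-F(\nu^\star)\ge\KL(p\|\nu^\star)\quad(p\in\Delta_n).
\]
\end{proposition}

\subsection{MLDA-BC and its complexity}
MLDA-BC runs Algorithm~\ref{da} on $F$, with $\tau$ reduced by a constant factor. Each oracle call draws
$a$ from $w$ and replaces $\mu_a$ by
\begin{equation}\label{smooth}
\tilde\mu_a=(1-\sigma)\mu_a+\sigma\mathbf1/n,\qquad\sigma=(\tau/(8n\kappa))^2 .
\end{equation}
If $e^\kappa\le n$, it returns \eqref{ml}, with estimates from Algorithm~\ref{pot}. Otherwise it returns
$\psi_a(\nu')$ from Proposition~\ref{dense}, with $\rho=\tau/(4\kappa)$.

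\begin{theorem}[MLDA-BC complexity]\label{main}
Let $Q$ be as in \eqref{Q}. MLDA-BC returns an $\epsilon$-accurate barycenter $\hat\nu$ using $\tO(Q)$
queries and $\tO(\kappa Q)$ arithmetic operations. If $e^\kappa\le n$, both bounds are
$\tO(ne^\kappa\eta/\epsilon)$.

For any requested $a$, a plan $\pi_a\in\cU(\mu_a,\hat\nu)$ can then be computed in $\tO(\kappa n^2)$
operations. Together these plans form an exactly feasible $\epsilon$-accurate solution of \eqref{primal}.
\end{theorem}

For very small $\epsilon$, a damped form of the fixed-point equation in Proposition~\ref{fp} is cheaper.

\begin{proposition}\label{high}
An $\epsilon$-accurate barycenter can be computed in $\tO(\kappa^{\cO(1)}e^\kappa mn^2)$ operations,
with the same plan recovery as in Theorem~\ref{main}.
\end{proposition}

\subsection{Optimality}
The next theorem allows adaptive queries, unlimited computation, and free access to $w$ and the $\mu_a$.

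\begin{theorem}[Query lower bound]\label{lower}
There are absolute constants $c,\tau_0>0$ with the following property. Let $m\ge1$, $n\ge2$,
$\kappa\ge1$ and $\tau\le\tau_0$. Every randomized algorithm that returns an $\epsilon$-accurate
barycenter on all instances makes, on some instance, at least
\begin{enumerate}
\item[(i)] $c\min\{mn^2,Q/\kappa^2\}$ queries in expectation;
\item[(ii)] $c\min\{mn^2,Q\}$ queries in expectation, if $\kappa\ge4\ln(n/\tau)$.
\end{enumerate}
\end{theorem}
When (ii) does not apply, $\kappa^2$ is polylogarithmic. Also, $mn^2$ queries always suffice. Combining
the three results gives the following.

\begin{corollary}\label{fixed}
For $\epsilon\le\tau_0\eta$, the query complexity of the entropic barycenter is
$\widetilde\Theta(\min\{Q,mn^2\})$. For fixed $\eta$ and $\kappa$, its arithmetic complexity is
$\widetilde\Theta(\min\{n/\epsilon,mn^2\})$, and the barycenter together with all $m$ exactly feasible
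plans can be computed in $\tO(mn^2)$ operations.
\end{corollary}

Since $\min\{n/\epsilon,mn^2\}\le\sqrt{mn^3/\epsilon}$, the gain over PDASGD-BC for computing the
barycenter is at least $\sqrt{mn}$, up to logarithms. Table~\ref{tab} collects the bounds.

\begin{table}[ht]\centering
\caption{Arithmetic complexity for the entropic objective with fixed $\eta$ and bounded costs.}\label{tab}
\begin{tabular}{lll}\hline
Method&Complexity&Output\\\hline
Accelerated gradient \citep{kro}&$\tO(mn^{2.5}/\sqrt\epsilon)$&plans\\
PDASGD-BC \citep{xlh}&$\tO(mn^2/\sqrt\epsilon)$&plans\\
This paper&$\tO(\min\{n/\epsilon,mn^2\})$&barycenter\\
This paper&$\tO(mn^2)$&barycenter and feasible plans\\
Lower bound, this paper&$\Omega(\min\{n/\epsilon,mn^2\})$&barycenter\\\hline
\end{tabular}
\end{table}

\section{Discussion}\label{disc}
The results determine, up to logarithms, how much of the input is needed to compute an entropic
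barycenter. For polylogarithmic $\kappa$, MLDA-BC also has nearly optimal running time whenever
$Q\le mn^2$. For larger $\kappa$, its running time exceeds its query count by a factor $\kappa$. When
$\kappa$ is large and $Q>mn^2$, sublinear time is ruled out, and our operation counts need not improve
on that of \citet{xlh}.

The lower bound uses a separate, unstructured cost matrix for each input, as \eqref{primal} permits. A
shared or geometric cost may allow faster algorithms. We have not optimized the constants or the
logarithmic factors, and we report no experiments.

\appendix
\section{Proofs for the General Results}
\subsection{Proof of Theorem~\ref{conv}}
Let $f_s(p)=\langle g_s,p\rangle+R(p)$ and $\Phi_s=f_1+\dots+f_s$, with $\Phi_0=0$. The point
$\nu_{s+1}$ minimizes $\Phi_s$ on $\cV$. By Pinsker's inequality, $\Phi_s$ is $s$-strongly convex in
$\|\cdot\|_1$. Therefore
\[
\frac s2\|\nu_s-\nu_{s+1}\|_1^2\le\Phi_s(\nu_s)-\Phi_s(\nu_{s+1})\le f_s(\nu_s)-f_s(\nu_{s+1})
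\le\|g_s+\ln\nu_s\|_\infty\|\nu_s-\nu_{s+1}\|_1 .
\]
Since $\|\ln\nu_s\|_\infty\le\kappa+\ln n$, this yields
\[
f_s(\nu_s)-f_s(\nu_{s+1})\le\frac4s\big(\|g_s\|_\infty^2+(\kappa+\ln n)^2\big).
\]
Induction on $T$ gives $\sum_{s\le T}f_s(\nu_{s+1})\le\Phi_T(\nu_{T+1})\le\Phi_T(\nu^\star)$. Hence
\[
\E\sum_{s\le T}\big(f_s(\nu_s)-f_s(\nu^\star)\big)\le4\big(M^2+(\kappa+\ln n)^2\big)(1+\ln T).
\]
Given the past, the $s$th summand has mean at least $F(\nu_s)-F(\nu^\star)-\tau/2$. Convexity of $F$
finishes the proof.\qed

\subsection{Proof of Corollary~\ref{mlcor}}
The levels telescope, so $\E[g\mid a]=\E[\hat\psi_L\mid a]$. Thus
$\|\E g-\sum_aw_a\psi_a(\nu)\|_\infty\le2^{-L/2}\le\tau/4$. Since $\|p-\nu\|_1\le2$, the subgradient
condition of Assumption~\ref{oracle} holds. Next,
$\E\|\hat\psi_\ell-\hat\psi_{\ell-1}\|_\infty^2\le6\cdot2^{-\ell}$, so
\[
\E\|g\|_\infty^2\le2\kappa^2+2\sum_{\ell=1}^L2^{-\ell}\,4^\ell\cdot6\cdot2^{-\ell}=2\kappa^2+12L .
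\]
By Theorem~\ref{conv}, $T=\tO(\kappa^2/\tau)$ calls suffice. Each has expected cost
$\cO(\mathcal K+\sum_{\ell\le L}2^{-\ell}2^\ell\mathcal K)=\cO(L\mathcal K)$.\qed

\section{Proofs for the Two-Marginal Estimates}
\subsection{Proof of Proposition~\ref{struct}}
We have $Z=1/(x^\top Ky)\in[1,1/\gamma]$, $\mu_i=Zx_i(Ky)_i$ and $\nu_j=Zy_j(K^\top x)_j$. The entries
of $Ky$ and $K^\top x$ lie in $[\gamma,1]$. This proves the bounds on the ratios and on $\psi$.

For any $\nu'\in\Delta_n$ and $\pi'\in\cU(\mu,\nu')$, equation \eqref{scaling} gives
\begin{equation}\label{ident}
J(\pi')=W(\mu,\nu)+\langle\ln y,\nu'-\nu\rangle+\KL(\pi'\|\pi).
\end{equation}
Also $\ell(p)-\ell(\nu)=\langle\ln y,p-\nu\rangle+\KL(p\|\nu)$. Taking $\nu'=p$ and using
$\KL(\pi'\|\pi)\ge\KL(p\|\nu)$ proves \eqref{below}.

Since $\nu_j\le Zy_j$, we have $\pi_{ij}\ge\gamma x_i\nu_j$. Thus
$\pi=(1-\gamma)\pi^0+\gamma x\nu^\top$ for a nonnegative matrix $\pi^0$ of mass one. The plan
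$\pi'=(1-\gamma)\pi^0+\gamma xp^\top$ has marginals $\mu$ and $(1-\gamma)\nu+\gamma p$. Joint convexity
gives $\KL(\pi'\|\pi)\le\gamma\KL(p\|\nu)$, and \eqref{ident} gives \eqref{above}.\qed

\subsection{A Stability Criterion}
Regard rows and columns as disjoint sets with union $V$. The normalized scaling $z=(x,y)$ is a measure
on $V$ of mass $2$, and $z_v\ge\zeta$ for every $v$. For a second matrix $\hat K\ge0$, put
$b_{ij}=x_iK_{ij}y_j$ and $\hat b_{ij}=x_i\hat K_{ij}y_j$. For $h\in\mathbb R^V$, define
\[
\mathcal E(h)=\sum_{i,j}b_{ij}(h_i-h_j)^2,\qquad
X(h)=\sum_{i,j}\big(\hat b_{ij}e^{h_i-h_j}-b_{ij}\big)(h_i-h_j),
\]
where $i$ runs over rows and $j$ over columns. For $0<\delta\le1/4$, call $\hat K$ a
\emph{$\delta$-proxy} for $K$ if
\begin{equation}\label{proxy}
X(h)\ge\frac14\mathcal E(h)-\frac{\gamma\delta^2}{64}z(\supp h)\qquad\text{for all }h\in[-\delta,\delta]^V.
\end{equation}
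We shall use the elementary inequality
\begin{equation}\label{elem}
(e^d-1)d\ge\tfrac34d^2\qquad(|d|\le1/2).
\end{equation}
In particular, $K$ is a proxy for itself. In \eqref{proxy} and the next lemma, $\gamma$ may be replaced
by any larger lower bound on the entries of $K$, with $\zeta$ unchanged.

\begin{lemma}\label{stab}
Let $\hat K$ be a $\delta$-proxy for $K$.
\begin{enumerate}
\item[(a)] Some $(u,v)$ with $\|\ln u\|_\infty,\|\ln v\|_\infty\le2\Lambda$ has residual zero for $\hat K$.
\item[(b)] If $(u,v)$ has residual at most $\gamma\delta\zeta/64$ for $\hat K$, then
$\hat z=(u/\|u\|_1,v/\|v\|_1)$ satisfies $\|\ln\hat z-\ln z\|_\infty\le2\Lambda\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $u_i=Zx_ie^{\phi_i}$ and $v_j=y_je^{-\phi_j}$, and let
\[
\Gamma(\phi)=\sum_{i,j}\big(\hat b_{ij}e^{\phi_i-\phi_j}-b_{ij}(\phi_i-\phi_j)\big).
\]
The residual of $(u,v)$ equals $Z\|\nabla\Gamma(\phi)\|_1$, and $Z\ge1$.

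\emph{Step 1. A Poincar\'e inequality.} If $z(\supp h)\le1$, Cauchy--Schwarz gives
\[
2\Big(\sum_ix_ih_i\Big)\Big(\sum_jy_jh_j\Big)\le\frac12\Big(\sum_vz_vh_v\Big)^2\le\frac12\sum_vz_vh_v^2.
\]
Expanding the square, we obtain
\begin{equation}\label{poin}
\mathcal E(h)\ge\gamma\sum_{i,j}x_iy_j(h_i-h_j)^2\ge\frac\gamma2\sum_vz_vh_v^2 .
\end{equation}

\emph{Step 2. Decay of level sets.} A \emph{slice} of $\phi$ is a function
$\min\{(\phi-\theta)_+,\delta\}$ or $-\min\{(\theta-\phi)_+,\delta\}$ with $\theta\in\mathbb R$. We claim:
\begin{equation}\label{claim}
\text{if }\langle\nabla\Gamma(\phi),h\rangle\le\gamma\delta^2\zeta/64\text{ for all slices }h,
\text{ then }\osc\phi\le2\Lambda\delta .
\end{equation}
For a slice $h$, both $h$ and $\phi-h$ are nondecreasing functions of $\phi$. Thus
$(e^{\phi_i-\phi_j}-e^{h_i-h_j})(h_i-h_j)\ge0$, and $X(h)\le\langle\nabla\Gamma(\phi),h\rangle$.

Choose a median $\theta_0$, so that $z(\phi>\theta_0)\le1$ and $z(\phi<\theta_0)\le1$. Let
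$\theta\ge\theta_0$ and suppose that $S_\theta=\{\phi>\theta\}$ is nonempty, so that
$z(S_\theta)\ge\zeta$. For $h=\min\{(\phi-\theta)_+,\delta\}$, inequalities \eqref{poin} and
\eqref{proxy} give
\[
\frac{\gamma\delta^2}8z(S_{\theta+\delta})\le\frac14\mathcal E(h)\le\frac{\gamma\delta^2}{32}z(S_\theta).
\]
Hence $z(S_{\theta_0+\Lambda\delta})\le4^{-\Lambda}<\zeta$, and this set is empty. The negative slices
give $\phi\ge\theta_0-\Lambda\delta$ in the same way. This proves \eqref{claim}.

\emph{Step 3. Conclusion.} In (b), the hypothesis of \eqref{claim} holds by H\"older's inequality, and
$\|\ln\hat z-\ln z\|_\infty\le\osc\phi$. For (a), let $\phi$ minimize $\Gamma$ subject to
$\osc\phi\le2\Lambda\delta+1$. This set is compact modulo constants, which do not affect $\Gamma$. For
every slice $h$ and $s\in[0,1]$, the point $\phi-sh$ is feasible, so
$\langle\nabla\Gamma(\phi),h\rangle\le0$. By \eqref{claim} the constraint is inactive, and
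$\nabla\Gamma(\phi)=0$. Add a constant so that $\|\phi\|_\infty\le\Lambda\delta$. Since
$|\ln(Zx_i)|\le\Lambda$ and $|\ln y_j|\le\Lambda$, assertion (a) follows.
\end{proof}

\subsection{The Sampling Estimate}
\begin{lemma}\label{sample}
Let $0<\delta\le1/4$, $0<\beta<1$ and $t\ge c_0\ln(n/(\zeta\delta\beta))/(\gamma\delta^2)$. Let
$\hat K_{ij}=K_{ij}\xi_{ij}/p_{ij}$, where the $\xi_{ij}$ are independent Bernoulli variables with
means $p_{ij}\ge\min\{1,t\max\{x_i,y_j\}\}$. Then $\hat K$ is a $\delta$-proxy for $K$ with probability
at least $1-\beta$.
\end{lemma}
\begin{proof}
For $\|h\|_\infty\le1/4$ and $d=h_i-h_j$, put
$Y_{ij}(h)=\frac14b_{ij}d^2-(\hat b_{ij}e^d-b_{ij})d$. We must bound $\sum Y_{ij}(h)$ from above. By
\eqref{elem}, $\E Y_{ij}\le-\frac12b_{ij}d^2$. Entries with $p_{ij}=1$ therefore contribute at most zero.

\emph{Step 1. One scale and one function.} For $r\ge0$, let $E_r$ consist of the entries with $p_{ij}<1$
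and $2^{-r-1}<\min\{x_i,y_j\}\le2^{-r}$. At most $3\Lambda$ classes are nonempty. On $E_r$ we have
$b_{ij}/p_{ij}\le2^{-r}/t$. With $\lambda=2^rt/6$, it follows that
\[
\lambda|Y_{ij}-\E Y_{ij}|\le1,\qquad
\lambda^2\Var Y_{ij}\le\frac{e\lambda}6b_{ij}d^2\le-\lambda\E Y_{ij}.
\]
The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\E e^{\lambda Y_{ij}}\le1$. So, for fixed $h$ and $q>0$,
\begin{equation}\label{tail}
\Pr\Big(\sum_{E_r}Y_{ij}(h)>6q\,2^{-r}/t\Big)\le e^{-q}.
\end{equation}

\emph{Step 2. A grid of functions.} Put $N=\lceil256n^2/(\gamma\delta^2\zeta)\rceil$ and
$A=\ln(24nN\Lambda/\beta)$. Consider functions whose values are multiples of $1/(4N)$ in $[-1/4,1/4]$.
The sum over $E_r$ depends only on the restriction of $h$ to $V_r=\{v:z_v>2^{-r-1}\}$. At most
$(4nN)^k$ restrictions have $k$ nonzero values. Apply \eqref{tail} to each of them with $q=kA$. The
total failure probability is at most $3\Lambda\sum_{k\ge1}(\beta/(6\Lambda))^k\le\beta$. Outside the
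failure event, every grid function satisfies
\[
\sum_{i,j}Y_{ij}(h)\le\frac{6A}t\sum_{v\in\supp h}\ \sum_{r:\,2^{-r}<2z_v}2^{-r}
\le\frac{24A}tz(\supp h)\le\frac{\gamma\delta^2}{128}z(\supp h).
\]
The last inequality holds for large $c_0$, because $\zeta\le\gamma$ implies
$A=\cO(\ln(n/(\zeta\delta\beta)))$.

\emph{Step 3. All functions.} Round a nonzero $h$ toward zero onto the grid. The support does not grow,
and each $d$ changes by at most $1/(2N)$. Since $b_{ij},\hat b_{ij}\le1$, each $Y_{ij}$ is $4$-Lipschitz
in $d$. The sum changes by at most $2n^2/N\le\gamma\delta^2z(\supp h)/128$. This proves \eqref{proxy}.
\end{proof}

\subsection{Proof of Proposition~\ref{sparse}}
\emph{Step 1. Consecutive kernels.} Let $K^s=\max\{K,\gamma_s\}$ have normalized scaling $z^s$. Then
$z^0=(\mu,\nu)$ and $K^I=K$, and all entries of every $z^s$ are at least $\zeta$. Take $K^{s-1}$ as the
reference kernel, with lower bound $\gamma_{s-1}$ and scaling $z=z^{s-1}$, and take $\hat K=K^s$. Then
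$|\hat b_{ij}-b_{ij}|\le\alpha\gamma_{s-1}x_iy_j$. For $\|h\|_\infty\le\delta_0$, we have
$\sum x_iy_j|h_i-h_j|\le\delta_0z(\supp h)$. Inequality \eqref{elem} therefore gives
\[
X(h)\ge\tfrac34\mathcal E(h)-e^{1/2}\alpha\gamma_{s-1}\delta_0\,z(\supp h).
\]
As $\alpha=\delta_0/128$, the matrix $K^s$ is a $\delta_0$-proxy. Lemma~\ref{stab}(b) shows that
$\|\ln z^s-\ln z^{s-1}\|_\infty\le1/2$.

\emph{Step 2. Accuracy.} Measure distances between scalings by the $\ell_\infty$ distance of their
logarithms. Suppose \textsc{Refine} receives a vector within distance $1$ of the scaling of $K'$. Then
its probabilities satisfy the hypothesis of Lemma~\ref{sample}. With probability at least $1-2\beta$, the
sample is a proxy and the solver succeeds, its hypothesis being Lemma~\ref{stab}(a). By
Lemma~\ref{stab}(b), the returned vector is then within $2\Lambda\delta'$.

By induction and Step 1, the vector after stage $s$ is within $1/2$ of $z^s$, and the final vector is
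within $\delta/2$ of $z^I$, except with probability $2\beta(I+1)$. Clipping does not increase the error
and bounds it by $2\kappa$. The mean squared error is at most
$\delta^2/4+8\kappa^2\beta(I+1)\le\delta^2$.

\emph{Step 3. Cost.} For any probability vectors $\hat x,\hat y$, we have $\sum p_{ij}\le6tn$. To sample,
sort the $2n$ coordinates of $\hat z$ in decreasing order and assign each entry $(i,j)$ to its earlier
endpoint. The entries assigned to one vertex have a common probability and correspond to a suffix of the
opposite side. Geometric skips list the selected entries in $\cO(n\ln n+tn)$ expected operations. Only
these entries are queried. If the input to \textsc{Refine} is accurate, then $p_{ij}\ge\zeta$, so the
solver's time bound may be set with $s_A=n^2/\zeta$. This bound is nearly linear in the sample size, and
there are $I+1=\cO(\Lambda^2)$ calls.\qed

\subsection{Proof of Proposition~\ref{dense}}
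Apply Theorem~\ref{solver} to $K$ with $B=\Lambda$, repeating until the residual is at most $\rho$.
Rescale the rows to have sums $\mu$. This changes the matrix in $\ell_1$ by the row part of the residual,
so the new column sums $\nu'$ satisfy $\|\nu'-\nu\|_1\le\rho$. The result is a diagonal scaling of $K$,
hence the exact one for $(\mu,\nu')$. By \eqref{below},
$G(p)\ge G(\nu')+\langle\psi(\nu'),p-\nu'\rangle$ and $G(\nu')\ge G(\nu)-\kappa\rho$. The claim follows
from $\|\psi(\nu')\|_\infty\le\kappa$.\qed

\section{Proofs for the Barycenter Upper Bounds}
Put $\ell_\nu(p)=\langle\bar\psi(\nu),p\rangle+R(p)$. Averaging \eqref{below} and \eqref{above} over $a$ gives
\begin{equation}\label{sandwich}
F(p)-F(\nu)\ge\ell_\nu(p)-\ell_\nu(\nu)\ge\frac{F((1-\gamma)\nu+\gamma p)-F(\nu)}\gamma .
\end{equation}

\subsection{Proof of Proposition~\ref{fp}}
The function $F$ is convex, and it is continuous by \eqref{cont}. Let $\nu$ minimize it over $\cV$, and
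let $q=\sm(-\bar\psi(\nu))$. Then $q\in\cV$, because $\osc\bar\psi(\nu)\le\kappa$. Up to a constant,
$\ell_\nu(p)$ equals $\KL(p\|q)$. The second inequality in \eqref{sandwich}, with $p=q$, forces
$\KL(\nu\|q)=0$. The first then gives $F(p)-F(\nu)\ge\KL(p\|\nu)$ on all of $\Delta_n$.\qed

\subsection{Proof of Theorem~\ref{main}}
It suffices to obtain gap $\cO(\tau)$ and then rescale $\tau$.

\emph{Step 1. Masses.} By \eqref{cont}, the replacement \eqref{smooth} changes $F$ uniformly by at most
$\omega(2\sigma)\le\tau$. We may therefore minimize the modified objective. Its minimizer lies in $\cV$
by Proposition~\ref{fp}. For $\nu\in\cV$ we have $\Lambda=\cO(\kappa+\ln(n/\tau))$.

\emph{Step 2. The barycenter.} If $e^\kappa\le n$, then $\kappa$ and $\Lambda$ are logarithmic. By
\eqref{sandwich} and Proposition~\ref{sparse}, Assumption~\ref{est} holds with
$\mathcal K=\tO(ne^\kappa)$, and Corollary~\ref{mlcor} applies. If $e^\kappa>n$, averaging
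Proposition~\ref{dense} over $a$ verifies Assumption~\ref{oracle} with $M=\kappa$. Then
$\tO(\kappa^2/\tau)$ calls suffice, each with $n^2$ queries and $\tO(\kappa n^2)$ operations.

\emph{Step 3. The plans.} Apply Proposition~\ref{dense} to $(\tilde\mu_a,\hat\nu)$ with $\rho=\sigma$.
This gives the optimal plan for marginals within $3\sigma$ of $(\mu_a,\hat\nu)$. Round it to
$\pi_a\in\cU(\mu_a,\hat\nu)$ by Lemma~\ref{round}. By \eqref{cont},
$J_a(\pi_a)\le W_a(\mu_a,\hat\nu)+2\omega(3\sigma)$, and $\omega(3\sigma)=\cO(\tau)$.\qed

\subsection{Proof of Proposition~\ref{high}}
Make the replacement \eqref{smooth} and start from $\nu=\mathbf1/n$. By \eqref{sandwich}, the initial gap
is at most $2\kappa$. At $\nu\in\cV$, apply Theorem~\ref{solver} and Lemma~\ref{stab}(b) with
$\hat K=K_a$ and $\delta=\tau/(4\Lambda)$ for every $a$. This yields $g$ with
$\|g-\bar\psi(\nu)\|_\infty\le\tau$ in $\tO(\kappa^{\cO(1)}mn^2)$ operations. Let $q$ minimize
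$\langle g,\cdot\rangle+R$ over $\cV$, so that $\ell_\nu(q)\le\ell_\nu(\nu^\star)+2\tau$. For
$\nu^+=(1-\gamma)\nu+\gamma q$, the two inequalities in \eqref{sandwich} give
\[
F(\nu^+)-F(\nu^\star)\le(1-\gamma)\big(F(\nu)-F(\nu^\star)\big)+2\gamma\tau .
\]
After $\lceil e^\kappa\ln(2\kappa/\tau)\rceil$ steps the gap is at most $3\tau$. The iterates stay in
$\cV$, so Step 3 above recovers the plans. Finally, rescale $\tau$.\qed

\section{Proof of the Barycenter Lower Bound}
We construct random instances with $m'\le m$ equally weighted inputs, each uniform on $r\le n$ rows.
Propositions~\ref{struct} and~\ref{fp} hold for rectangular kernels with the same proofs. To reach the
prescribed sizes, duplicate inputs and rows, dividing their weights and masses evenly among the copies.
This changes $F$ only by a constant, and a query to a copy is simulated by one query to the original.
Adding a constant to all costs is also harmless.

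We average the algorithm's guarantee over the random instance. Let $\mathcal T$ consist of its random bits,
queries and answers, which determine the output $\hat\nu$. Let $q$ be the number of queries, which we may
assume distinct. Relative entropy dominates squared Hellinger distance, so Proposition~\ref{fp} gives
\begin{equation}\label{hell}
F(p)-F(\nu^\star)\ge\|\sqrt p-\sqrt{\nu^\star}\|_2^2 .
\end{equation}
We also use Bessel's inequality: for independent variables $B_1,B_2,\dots$,
\begin{equation}\label{bessel}
\Var f\ge\sum_s\Var\big(\E[f\mid B_s]\big).
\end{equation}

\subsection{Proof of Theorem~\ref{lower}(i)}
\emph{Step 1. The instances.} Put $\theta=10^{-3}$ and $D=\min\{n,\lfloor e^\kappa\rfloor\}$. Let
$r=kD\le n$, and divide the rows into $k$ groups of size $D$. A \emph{cell} consists of the $D$ entries
belonging to one input, one group and one column. Independently, each cell is empty with probability
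$1/2$, and otherwise has one uniformly chosen marked entry. Let $\chi_a$ be the indicator matrix of the
marks, and set $K_{a,ij}=1+\theta D\chi_{a,ij}$. Since $1+\theta D\le e^\kappa$, these are admissible
kernels up to a common factor.

Let $(x_a,y_a)$ be the normalized scalings at $\nu^\star$, and put $s_a=\ln(K_a^\top x_a)$. A bar denotes
the average over $a$. Proposition~\ref{fp} and \eqref{scaling} give
\begin{equation}\label{system}
\nu^\star=\sm(\bar s),\qquad y_a=\sm(\bar s-s_a),\qquad x_a=\sm(-\ln(K_ay_a)).
\end{equation}
The numbers $(K_ay_a)_i-1$ are nonnegative, and their sum over any group is at most $\theta D$. By
Jensen's inequality, $\sum_i1/(K_ay_a)_i$ lies in $[r/(1+\theta),r]$. Each column has at most $k$ marks.
We obtain, in turn,
\begin{equation}\label{apriori}
\frac1{r(K_ay_a)_i}\le x_{a,i}\le\frac2r,\qquad0\le s_{a,j}\le2\theta,\qquad
y_{a,j}\le\frac2n,\qquad\nu^\star_j\ge\frac{e^{-2\theta}}n .
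\end{equation}

\emph{Step 2. The influence of one mark.} Take any instance with an empty cell in input $a_0$ and column
$j$. Add a mark in row $i$ of that cell, and denote the new quantities by primes. Put
$d_a=\|s_a'-s_a\|_\infty$. Put $h_{a_0}=\theta/k$ and $h_a=0$ for $a\ne a_0$, so that
$\bar h=\theta/(m'k)$.

The map $\ln\sm$ is $2$-Lipschitz in $\ell_\infty$, and $\theta Dy_{a_0,j}\le2\theta/k$. Thus
\eqref{system} gives
\[
\|\ln y_a'-\ln y_a\|_\infty\le2(\bar d+d_a),\qquad
\|\ln x_a'-\ln x_a\|_\infty\le4(\bar d+d_a+h_a).
\]
By \eqref{apriori}, $\|x_a'-x_a\|_\infty\le8(\bar d+d_a+h_a)/r$. Since $x_a'-x_a$ sums to zero,
$(K_a')^\top(x_a'-x_a)=\theta D(\chi_a')^\top(x_a'-x_a)$. The logarithm is $1$-Lipschitz on $[1,\infty)$, so
\begin{equation}\label{feedback}
\big\|s_a'-\ln((K_a')^\top x_a)\big\|_\infty\le8\theta(\bar d+d_a+h_a).
\end{equation}
The vector $\ln((K_a')^\top x_a)-s_a$ vanishes except in coordinate $j$ of input $a_0$. Its value $\Delta$
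there satisfies $\theta Dx_{a_0,i}/2\le\Delta\le2\theta/k$. Hence
$\bar d\le2\bar h+8\theta(2\bar d+\bar h)$, which implies $\bar d\le3\bar h$. Averaging \eqref{feedback}
now gives
\[
\|\bar s'-\bar s-(\Delta/m')\mathbf e_j\|_\infty\le56\theta\bar h .
\]
On the segment from $\bar s$ to $\bar s+(\Delta/m')\mathbf e_j$, the derivative of $\ln\sm_j$ in
coordinate $j$ is $1-\sm_j\ge1-e^{4\theta}/n\ge1/3$. Therefore
\[
\ln(\nu^\star_j)'-\ln\nu^\star_j\ge\bar h\big(rx_{a_0,i}/6-112\theta\big).
\]

Now let $i$ be uniform on a subset $U$ of the cell with $|U|\ge D/2$. The mean of $(K_{a_0}y_{a_0})_i$ is
at most $1+2\theta$. By \eqref{apriori} and Jensen's inequality, the mean of $rx_{a_0,i}$ is at least
$1/(1+2\theta)$. So the mean of the last display is at least $\bar h/20$. Using $e^{s/2}-1\ge s/2$, we conclude
\begin{equation}\label{infl}
\E_{i\in U}\sqrt{(\nu^\star_j)'}-\sqrt{\nu^\star_j}\ge\frac{\bar h}{50\sqrt n}.
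\end{equation}
This holds for every configuration of the other cells.

\emph{Step 3. The remaining variance.} Suppose $\E q\le m'knD/8$. Call a cell \emph{open} if at most $D/2$
of its entries were queried and no mark was found in it. On average $m'kn/2$ cells are empty, and at most
$2q/D$ of these fail to be open. The expected number of open cells is thus at least $m'kn/4$.

Conditioning on $\mathcal T$ restricts each cell separately, so the cells remain independent. An open cell
with unqueried set $U$ is nonempty with probability $|U|/(D+|U|)\in[1/3,1/2]$, and its mark is then
uniform on $U$. Apply \eqref{bessel} to $f=\sqrt{\nu^\star_j}$ and the occupancy indicators of the open
cells in column $j$. Together with \eqref{hell} and \eqref{infl}, this gives
\[
\tau\ge\E\sum_j\Var\big(\sqrt{\nu^\star_j}\,\big|\,\mathcal T\big)
\ge\frac{m'kn}4\cdot\frac29\cdot\frac{\bar h^2}{2500n}=\frac{c_1}{m'k},\qquad c_1=\frac{\theta^2}{45000}.
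\]

\emph{Step 4. Parameters.} Let $\tau_0\le c_1/2$ and $P=c_1/(2\tau)\ge1$. Choose
$k=\min\{\lfloor n/D\rfloor,\lfloor P\rfloor\}$ and $m'=\min\{m,\lfloor P/k\rfloor\}$. Then $m'k\le P$,
which contradicts the last display. Since $m'k\ge\frac12\min\{mn/D,P\}$, we obtain
\[
\E q>m'knD/8=\Omega\big(\min\{mn^2,nD/\tau\}\big).
\]
This is (i).\qed

\subsection{Proof of Theorem~\ref{lower}(ii)}
\emph{Step 1. The instances.} Assume $\tau_0\le10^{-6}$. Put
\[
r=n-1,\qquad m'=\min\{m,\lfloor10^{-6}\kappa^2/\tau\rfloor\},\qquad\lambda=\tfrac14\min\{\kappa,\sqrt{m'}\}.
\]
Draw independent uniform permutations $\sigma_a$ of $\{1,\dots,r\}$ and independent uniform signs
$B_{aj}$. For $j\le r$, mark the entry $(\sigma_a(j),j)$ of $C_a/\eta$ and give it the value
$\lambda B_{aj}$. Column $n$ is zero, and all other entries equal $\kappa-\lambda$. After adding $\lambda$,
all values lie in $[0,\kappa]$.

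\emph{Step 2. An explicit near-minimizer.} For $j\le r$, put $t_j=(\lambda/m')\sum_aB_{aj}$ and
\[
\nu^\circ_j=\frac1{r(1+e^{t_j})},\qquad u_{a,\sigma_a(j)}=\frac1{r(1+e^{-t_j})},\qquad
v_{a,j}=e^{\lambda B_{aj}-t_j}.
\]
Put $v_{a,n}=1$ and $\nu^\circ_n=1-\sum_{j\le r}\nu^\circ_j$. In row $\sigma_a(j)$, the matrix
$P_a=\diag(u_a)K_a\diag(v_a)$ has marked entry $\nu^\circ_j$ and last entry $1/r-\nu^\circ_j$. Each
remaining entry is at most $e^{3\lambda-\kappa}/r$, so the remaining entries of $P_a$ total at most
$ne^{-\kappa/4}\le\tau$. Setting them to zero gives a plan $\pi_a^\circ\in\cU(\mu_a,\nu^\circ)$.

For any $\nu$ and $\pi_a\in\cU(\mu_a,\nu)$,
\[
J_a(\pi_a)=\langle\pi_a,\ln(\pi_a/P_a)\rangle+\langle\mu_a,\ln u_a\rangle+\langle\nu,\ln v_a\rangle .
\]
The last term averages to zero over $a$, and the middle term is constant. The first term is at least
$-\ln(1+\tau)$ by the log-sum inequality, and it vanishes at $\pi_a^\circ$. Hence
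$F(\nu^\circ)-F(\nu^\star)\le\tau$. Applying \eqref{hell} to $\hat\nu$ and to $\nu^\circ$ gives
\begin{equation}\label{four}
4\tau\ge\E\|\sqrt{\hat\nu}-\sqrt{\nu^\circ}\|_2^2\ge\frac1r\,\E\sum_{j\le r}\Var(\varphi(t_j)\mid\mathcal T),
\qquad\varphi(t)=(1+e^t)^{-1/2}.
\end{equation}

\emph{Step 3. Many marks stay hidden.} Let $N=m'r$, $h=\lceil N/2\rceil$ and $q_0=hr/(4e^2)$. Suppose
$\E q\le q_0/4$. Fix the signs and the algorithm's random bits. The run up to the discovery of the $h$th
mark is then determined by the times of the $h$ discoveries. Each choice of times specifies $h$ entries
that must all be marked. If $k_a$ of them belong to input $a$, this has probability at most
$\prod_a(r-k_a)!/r!\le(e/r)^h$, because $r!/(r-k)!\ge(r!)^{k/r}\ge(r/e)^k$. So $h$ marks are found within
$q_0$ queries with probability at most
\[
\binom{\lfloor q_0\rfloor}h\Big(\frac er\Big)^h\le\Big(\frac{e^2q_0}{hr}\Big)^h\le\frac14 .
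\]
Also $\Pr(q>q_0)\le1/4$. Thus the set $H$ of pairs $(a,j)$ whose mark was not found satisfies
$\E|H|\ge N/4$.

\emph{Step 4. The remaining variance.} Given $\mathcal T$, the signs indexed by $H$ are independent and
uniform. Flipping one of them moves $t_j$ by $2\lambda/m'\le1$. The function $\varphi$ is decreasing, and
$|\varphi'|\ge1/20$ on $[-2,2]$. With $p_j=\Pr(|t_j|\le1\mid\mathcal T)$, it follows that
\[
\big|\E[B_{aj}\varphi(t_j)\mid\mathcal T]\big|\ge\frac{\lambda p_j}{20m'}\qquad\text{for }(a,j)\in H .
\]
Chebyshev's inequality gives $\E(1-p_j)\le\lambda^2/m'\le1/16$. Since $p_j^2\ge1-2(1-p_j)$, we have
$\E\sum_{(a,j)\in H}p_j^2\ge N/4-N/8$. Now \eqref{bessel} and \eqref{four} give
\[
4\tau\ge\frac1r\cdot\frac{\lambda^2}{400m'^2}\cdot\frac N8=\frac{\min\{1,\kappa^2/m'\}}{51200}
\ge\frac{10^6\tau}{51200},
\]
a contradiction. Therefore $\E q>q_0/4=\Omega(m'n^2)$. In this regime $e^\kappa\ge n$, so
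$m'n^2=\Omega(\min\{mn^2,Q\})$.\qed

\begin{thebibliography}{99}\small
\bibitem[Agueh and Carlier(2011)]{ac} M. Agueh, G. Carlier. Barycenters in the Wasserstein space.
\emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem[Altschuler et al.(2017)]{awr} J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation
algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem[Asi et al.(2021)]{asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic
bias-reduced gradient methods. \emph{NeurIPS}, 2021.
\bibitem[Benamou et al.(2015)]{ibp} J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna, G. Peyr\'e. Iterative
Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.} 37, 2015.
\bibitem[Blanchet and Glynn(2015)]{bg} J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and
functions of expectations via multi-level randomization. \emph{Winter Simulation Conference}, 2015.
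\bibitem[Carlier(2022)]{car} G. Carlier. On the linear convergence of the multimarginal Sinkhorn algorithm.
\emph{SIAM J. Optim.} 32, 2022.
\bibitem[Chizat and Va\v{s}kevi\v{c}ius(2023)]{cv} L. Chizat, T. Va\v{s}kevi\v{c}ius. Computational
guarantees for doubly entropic Wasserstein barycenters via damped Sinkhorn iterations. arXiv:2307.13370.
\bibitem[Cohen et al.(2017)]{cmtv} M. B. Cohen, A. Madry, D. Tsipras, A. Vladu. Matrix scaling and
balancing via box constrained Newton's method and interior point methods. \emph{FOCS}, 2017. arXiv:1704.02310.
\bibitem[Cuturi and Doucet(2014)]{cd} M. Cuturi, A. Doucet. Fast computation of Wasserstein barycenters.
\emph{ICML}, 2014.
\bibitem[Duan et al.(2026)]{dlp} D. Duan, H. Lyu, W. Powell. Scaling limit of Sinkhorn-rescaled random
matrices via stability of static Schr\"odinger bridges. arXiv:2604.23461.
\bibitem[Dvinskikh(2020)]{dvi} D. Dvinskikh. Stochastic approximation versus sample average approximation
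for Wasserstein barycenters. arXiv:2001.07697.
\bibitem[Dvinskikh and Tiapkin(2021)]{dt} D. Dvinskikh, D. Tiapkin. Improved complexity bounds in
Wasserstein barycenter problem. \emph{AISTATS}, 2021.
\bibitem[Giles(2008)]{giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem[Kroshnin et al.(2019)]{kro} A. Kroshnin et al. On the complexity of approximating Wasserstein
barycenters. \emph{ICML}, 2019.
\bibitem[Landa(2020)]{landa} B. Landa. Scaling positive random matrices: concentration and asymptotic
convergence. arXiv:2012.06393.
\bibitem[L\'eger(2021)]{leger} F. L\'eger. A gradient descent perspective on Sinkhorn.
\emph{Appl. Math. Optim.} 84, 2021.
\bibitem[Li et al.(2013)]{lmp} M. Li, G. Miller, R. Peng. Iterative row sampling. \emph{FOCS}, 2013.
\bibitem[Li et al.(2023)]{spar} M. Li, J. Yu, T. Li, C. Meng. Importance sparsification for Sinkhorn
algorithm. \emph{J. Mach. Learn. Res.} 24, 2023.
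\bibitem[Lin et al.(2020)]{lin} T. Lin, N. Ho, X. Chen, M. Cuturi, M. I. Jordan. Fixed-support Wasserstein
barycenters: computational hardness and fast algorithm. \emph{NeurIPS}, 2020.
\bibitem[Sinkhorn(1967)]{sink} R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column
sums. \emph{Amer. Math. Monthly} 74, 1967.
\bibitem[Stampacchia(1965)]{sta} G. Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques
du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier} 15, 1965.
\bibitem[Tiapkin et al.(2020)]{tgd} D. Tiapkin, A. Gasnikov, P. Dvurechensky. Stochastic saddle-point
optimization for Wasserstein barycenters. arXiv:2006.06763.
\bibitem[Xiao(2010)]{xiao} L. Xiao. Dual averaging methods for regularized stochastic learning and online
optimization. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem[Xie et al.(2022)]{xlh} Y. Xie, Y. Luo, X. Huo. An accelerated stochastic variance-reduced algorithm
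for entropic Wasserstein barycenters. arXiv:2203.00813.
\end{thebibliography}
\end{document}
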